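## TERMINATION CONDITIONS FOR ALMOST EVERY ELEMENT OF A LINEAR PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear continuous operator is approximated from adaptive, possibly randomized and noisy, evaluations of linear functionals, each costing at least one unit. We ask how much an ideal stopping condition can save on a typical element. Let $\mathrm{MC}^r(\varepsilon)$ be the worst case cost in the randomized setting, assumed finite. Take any measurable procedure and any $\beta>3$. For almost every pair of an element and a noise rule, in the sense of prevalence, the ideal cost is almost surely at least $\mathrm{MC}^r(\varepsilon\log^\beta(1/\varepsilon))-1$ for all small $\varepsilon$. For exact information on a Hilbert space, $\beta>3/2$ suffices, and $3/2$ cannot be lowered. If $\mathrm{MC}^r$ is unbounded, an a priori criterion attains it up to constants and an iterated logarithm. For exact information, a deterministic procedure does so at almost every element. For multivariate integration, the diameter termination criterion is pessimistic by a power of $\varepsilon$ at almost every element.

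### 1. INTRODUCTION

Suppose that we wish to approximate $S(f)$, where $S$ is a linear continuous operator and $f$ lies in the unit ball of a Banach space. We learn about $f$ by evaluating linear functionals one after another, and we pay for each value according to its precision. At some moment the computation has to be terminated. Ideally, it would stop as soon as the error has fallen to $\varepsilon$ for good. A practical criterion is set in advance for the whole ball, and one would like to know how much is lost in this way on the element actually being treated.

Kacewicz and Plaskota [12] compared the ideal condition with the criterion based on the diameter of information. For deterministic nonadaptive information, they showed that the elements at which the ideal condition is substantially cheaper form a set with empty interior. This continues Trojan's theorem on exact adaptive information, see [23, Chapter 10]; related results for noisy information are in [11, 13].

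Such theorems leave three matters unsettled. A set with empty interior may contain nearly all elements. The lower bound is obtained only for a sequence of accuracies. Finally, randomized algorithms are not covered, since the proofs rest on perturbations that the information cannot see, and a random functional may see every perturbation.

The purpose of this paper is to determine the cost at *almost every* element, at *every* small accuracy, for *all* adaptive randomized procedures. "Almost every" is meant in the sense of Christensen [5] and Hunt, Sauer and Yorke [10], so no prior distribution is assumed. The answer is given by the worst case cost $\mathrm{MC}^r(\varepsilon)$ of randomized algorithms, rather than by the diameter.

Assume that each evaluation costs at least one unit and that $\mathrm{MC}^r$ is finite. For any measurable procedure, any $\beta>3$, and almost every pair of an element and a noise rule, we prove that with probability one

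$$\text{ideal cost of an }\varepsilon\text{-approximation}\ \ge\ \mathrm{MC}^r\big(\varepsilon\log^\beta(1/\varepsilon)\big)-1\quad\text{for all small }\varepsilon. \tag{1.1}$$

No separability, compactness, or regularity of $\mathrm{MC}^r$ is needed, and the class of permissible functionals is arbitrary. In the opposite direction, if information is exact and $\mathrm{MC}^r$ is unbounded, a deterministic adaptive procedure nearly attains $\mathrm{MC}^r$ at almost every element. Thus the exceptional set in Trojan's theorem can contain almost all elements.

Lower bounds at individual elements are known in particular statistical models, see for instance Antos and Lugosi [1]. Fraysse [7] obtained rates at almost every function of a Besov space for specific classes of estimators. For a nonlinear quadrature problem, Müller-Gronbach and Yaroslavtseva [19] asked whether worst case bounds for Monte Carlo methods persist at a single input. We know of no earlier general theorem of this kind for randomized algorithms and linear problems. One obstacle is that adaption can help such algorithms, as shown by Heinrich [9] and Kunsch, Novak and Wnuk [16], so there is no reduction to nonadaptive information. The possible size of the gap between deterministic and randomized errors is studied by Krieg, Novak and Ullrich [15].

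The paper is organized as follows. Section 2 contains the definitions. In §3 we construct procedures that do not depend on $\varepsilon$ and bound their cost from above (Theorems 3.1 and 3.2). The main result is the lower bound of §4 (Theorems 4.1 and 4.2). For exact information on Hilbert spaces, it holds for all $\beta>3/2$, and this threshold is sharp (Theorem 4.3). For general spaces we only locate the threshold between $2$ and $3$. We close with an example on integration and a remark showing that Baire category cannot replace measure in these results.

### 2. PRELIMINARIES

Let $S\neq0$ be a linear continuous operator from a real Banach space $F$ to a real normed space $G$, and let $K$ be the unit ball of $F$. Let $\Lambda$ be a nonempty class of linear functionals on $F$ of norm at most one. We give $\Lambda$ the $\sigma$-field generated by the maps $L\mapsto L(f)$.

The cost function is a Borel map $c:[0,\infty)\to[1,\infty]$, not identically infinite. Unlike [12], we do not allow free evaluations, and we do not require $c$ to be monotone. A *query* is a pair $q=(L,\Delta)$ with $L\in\Lambda$ and $c(\Delta)<\infty$. A *history* is a finite sequence $\sigma=(q_1,\dots,q_n)$ of queries, and its cost is $\sum_{i\le n}c(\Delta_i)$. Information is *exact* if $c(0)=1$ and $c(\Delta)=\infty$ for $\Delta>0$.

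A *procedure* $A$ draws a seed $\omega$ uniformly from $[0,1]$. Having received answers $z_1,\dots,z_{n-1}$, it poses a query $q_n(\omega,z_1,\dots,z_{n-1})$. Its $n$th approximation is $\phi_n(\omega,z_1,\dots,z_n)\in G$, $n\ge0$. These maps are assumed measurable, and the $\phi_n$ have separable ranges. The procedure is *deterministic* if it ignores $\omega$. One seed can supply countably many independent variables with values in standard Borel spaces. An algorithm that terminates is regarded as a procedure that goes on with dummy queries and keeps its output.

A *noise rule* is a bounded measurable real function $u$ on histories. For $x=(f,u)$, the answers are

$$z_n=L_n(f)+\Delta_n\,u(q_1,\dots,q_n). \tag{2.1}$$

The rule is *admissible* if $|u|\le1$. The noise may thus depend on everything asked so far. For a deterministic procedure, admissible rules produce all sequences with $|z_n-L_n(f)|\le\Delta_n$.

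The pairs $x=(f,u)$ form a Banach space $X$ with norm $\max\{\|f\|,\sup|u|\}$. We denote its unit ball by $K_X$ and write $Sx=S(f)$. For exact information, $u$ plays no role and we put $X=F$.

The *theoretical stopping condition* terminates at

$$n(\varepsilon)=\min\{n\ge0:\ \|Sx-\phi_j\|\le\varepsilon\ \text{ for all } j\ge n\}.$$

Its cost is the random variable

$$\mathbb C(A,x)(\varepsilon)=\sum_{i=1}^{n(\varepsilon)}c(\Delta_i), \tag{2.2}$$

which is infinite if no such $n$ exists. For a deterministic nonadaptive procedure, the supremum of (2.2) over admissible $u$ is the cost studied in [12].

For $T\ge0$, let $A_T(x)$ be the last approximation obtained at total cost at most $T$. It depends on at most $\lfloor T\rfloor$ answers, and

$$\mathbb C(A,x)(\varepsilon)\le T\quad\Longrightarrow\quad\|Sx-A_T(x)\|\le\varepsilon. \tag{2.3}$$

The *minimal randomized cost* is

$$\mathrm{MC}^r(\varepsilon)=\inf\Big\{T\ge0:\ \exists A\ \ \forall x\in K_X\ \ \ \mathbb P\big(\|Sx-A_T(x)\|\le\varepsilon\big)\ge\tfrac34\Big\}. \tag{2.4}$$

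Here $A$ may depend on $\varepsilon$. The function $\mathrm{MC}^r$ is nonincreasing. It is at least $1$ for $\varepsilon<\|S\|$, because no point is within $\varepsilon$ of both $S(f)$ and $-S(f)$ when $\|S(f)\|>\varepsilon$.

A subset of a Banach space is *Haar null* if it lies in a set $Z$, measurable for every Radon probability, such that some Radon probability vanishes on all translates of $Z$. A property holds for *almost every* element if it fails only on a Haar null set. Haar null sets have empty interior, and in finite dimensions they are the Lebesgue null sets [5, 10].

The answers (2.1) are continuous in $x$ and measurable in the history. Hence runs are jointly measurable in $(\omega,x)$ when $x$ is restricted to a closed separable subspace. Since each Radon probability is carried by such a subspace, this gives the measurability needed below.

Finally, let $s_1,s_2,\dots$ be independent random signs. The space $X$ has *type* $p\in[1,2]$ if $\mathbb E\|\sum s_ix_i\|^p\le C\sum\|x_i\|^p$ for all finite sums. Then $\sum s_ix_i$ converges almost surely whenever $\sum\|x_i\|^p<\infty$, see [17, Chapter 9]. Every Banach space has type $1$. For exact information on a Hilbert space, $X$ has type $2$.

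### 3. THE CONSTRUCTION OF $A^*$ AND $A^\circ$ AND UPPER BOUNDS

In this section we assume that

$$\mathrm{MC}^r(\varepsilon)<\infty\ \text{ for all }\varepsilon>0,\qquad\lim_{\varepsilon\to0^+}\mathrm{MC}^r(\varepsilon)=\infty, \tag{3.1}$$

and we write $\Psi(M)=M\log\log M$. The construction combines doubling of the budget with the median of Nemirovsky and Yudin [20].

For $k\ge1$, let $e_k=\inf\{\varepsilon>0:\mathrm{MC}^r(\varepsilon)<2^k\}$. These numbers are positive and nonincreasing. There is an algorithm $B^k$ of cost at most $2^k$ whose error, at each $x\in K_X$, is at most $2e_k$ with probability at least $3/4$.

The procedure $A^*$ works in stages. Stage $k$ begins with a fixed dummy query, so that no stage is empty. It then runs $B^k$ with fresh seeds $l_k=\lceil16\ln(k+1)\rceil$ times. Its result is the first output lying within $4e_k$ of more than half of the outputs, or $0$ if there is none. The current approximation of $A^*$ is the result of the last completed stage, and initially $0$.

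**Theorem 3.1.** *Let (3.1) hold. There is an absolute constant $\kappa$ such that, for every $x\in K_X$, with probability one,*

$$\mathbb C(A^*,x)(\varepsilon)\le\kappa\,\Psi\big(\mathrm{MC}^r(\varepsilon/6)\big)\quad\text{for all sufficiently small }\varepsilon.$$

*Proof.* An admissible noise rule remains admissible when an initial part of the history is fixed. Hence, given the past, each run of $B^k$ has error at most $2e_k$ with probability at least $3/4$. Call stage $k$ *good* if more than half of its runs have this accuracy. By Hoeffding's inequality, it fails to be good with probability at most $e^{-l_k/8}\le(k+1)^{-2}$. So almost surely all but finitely many stages are good. The result of a good stage is within $4e_k$ of an accurate output, and has error at most $6e_k$.

Let $M=\mathrm{MC}^r(\varepsilon/6)$, and let $k=k(\varepsilon)$ be the least integer with $2^k>M$. Then $6e_j\le\varepsilon$ for $j\ge k$, and $k\to\infty$ as $\varepsilon\to0^+$. The first $k$ stages cost at most $2^{k+1}l_k+O(k)$, which is at most $\kappa\Psi(M)$ for small $\varepsilon$. $\square$

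The proof also gives an a priori criterion: terminate after stage $k(\varepsilon)$. The probability that this is earlier than the theoretical condition allows is at most $1/k(\varepsilon)$.

For exact information, the seed can be read from the element itself. Taking randomness from the input is an idea used by Goldreich and Wigderson [8] for discrete problems. Plaskota [22] takes it from random noise.

**Theorem 3.2.** *Let information be exact and let (3.1) hold. There are a deterministic adaptive procedure $A^\circ$ and a constant $\alpha>0$ such that, for almost every $f\in K$,*

$$\mathbb C(A^\circ,f)(\varepsilon)\le1+\kappa\,\Psi\big(\mathrm{MC}^r(\varepsilon/\alpha)\big)\quad\text{for all sufficiently small }\varepsilon.$$

*Proof.* By (3.1), $\Lambda$ contains some $L_0\ne0$. Choose $b\in F$ with $L_0(b)=1$, and put

$$f'=\frac{f-L_0(f)b}{1+\|b\|}.$$

Then $f'\in K$ for $f\in K$. The procedure $A^\circ$ evaluates $L_0(f)$ and takes its fractional part as the seed. It then runs $A^*$ on $f'$, each value $L(f')$ being computed from $L(f)$. It turns an approximation $\phi$ to $S(f')$ into $(1+\|b\|)\phi+L_0(f)S(b)$.

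Along a line $\{f+tb:t\in\mathbb R\}$, the element $f'$ is constant and the seed is $L_0(f)+t$ modulo one. Hence the set of $f\in K$ for which infinitely many stages are not good meets every such line in a Lebesgue null set. The uniform distribution on the segment $[0,b]$ vanishes on all translates of this set. The assertion follows with $\alpha=6(1+\|b\|)$. $\square$

We show next that no procedure can do substantially better outside a Haar null set.

### 4. LOWER BOUNDS

We shall add to $x$ a series of independent random perturbations, one for each accuracy. Two difficulties arise.

First, there need not be a distribution that is hard for all algorithms. For instance, let $F$ be the space of convergent sequences, let $S$ be the limit, and let $\Lambda$ consist of the coordinates, evaluated exactly. Then $\mathrm{MC}^r(\varepsilon)=\infty$ for $\varepsilon<1$, yet for each distribution one far coordinate is accurate with high probability. So each perturbation must be fitted to the procedure, whose behavior depends discontinuously on all the other perturbations. Lemmas 4.1–4.3 resolve this circularity.

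Second, (2.4) only provides failure with probability $1/4$, while we need failure with probability close to one. This is the role of Lemma 4.4.

It is convenient to divide the $n$th answer by the known number $1+\Delta_n$. The answer after the history $\sigma$ is then $\lambda_\sigma(x)$, where $\lambda_\sigma$ is a linear functional on $X$ with $\|\lambda_\sigma\|\le1$. Along a run we write $\sigma_i=(q_1,\dots,q_i)$ and $\lambda_i=\lambda_{\sigma_i}$.

Let $E$ be a closed separable subspace of $X$. Step $i$ is *new* for $E$ if $\lambda_i|_E$ is not in the span of $\lambda_1|_E,\dots,\lambda_{i-1}|_E$. In the *$E$-test run* of $A$, a new step $i$ receives the answer $\theta_i$, where $\theta_1,\theta_2,\dots$ are standard normal variables, independent of each other and of $\omega$. Any other step receives the answer forced by its linear relation on $E$ with the earlier new steps.

**Lemma 4.1.** *For every procedure $A$ there is a closed separable subspace $E_A\subset X$ with the following property. Let $E\supset E_A$ be closed and separable, and let $x\in X$. Then, almost surely in the $E$-test run, every linear relation among the $\lambda_i$ that holds on $E$ also holds at $x$.*

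*Proof.* Call $E$ *$n$-full* if, for each $x$, the conclusion holds for relations among $\lambda_1,\dots,\lambda_n$. Let $E$ be $n$-full and let $E'\supset E$ be closed and separable. Using a countable dense subset of $E'$, we see that $\lambda_1,\dots,\lambda_n$ almost surely satisfy the same relations on $E$ and on $E'$. With the same $\omega$ and $\theta_i$, the two test runs therefore agree almost surely for $n$ steps and have the same $\lambda_{n+1}$. In particular, $E'$ is $n$-full.

The probability that step $n+1$ is new for $E'$ increases with $E'\supset E$. Its supremum is attained at the closed span of a maximizing sequence; let $E'$ be this space. For any $x$, the steps up to $n+1$ that are new for $E'$ and for $E'+\mathbb Rx$ almost surely coincide. So $\lambda_1,\dots,\lambda_{n+1}$ have the same rank, and hence the same relations, on these two spaces. Thus $E'$ is $(n+1)$-full.

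Starting from $\{0\}$, we obtain an increasing sequence of $n$-full spaces. The closure of their union is $E_A$. $\square$

Fix $A$, a budget $T$, and a closed separable $E\supset E_A$. Let $(x^j)$ be dense in the unit ball of $E$. With independent standard normal variables $g_j$, independent of $\omega$, put

$$\zeta=\sum_{j\ge1}2^{-j}g_jx^j,\qquad\langle\lambda,\lambda'\rangle=\sum_{j\ge1}4^{-j}\lambda(x^j)\lambda'(x^j).$$

This form is the covariance of $\zeta$, and $\langle\lambda,\lambda\rangle=0$ exactly when $\lambda|_E=0$. Gram–Schmidt orthonormalization of $\lambda_1,\lambda_2,\dots$ gives functionals $\tilde\lambda_i=\sum_{l\le i}b_{il}\lambda_l$, where we set all $b_{il}=0$ if step $i$ is not new. The coefficients are measurable functions of $\sigma_i$. The identity

$$\lambda_i=\sum_{l\le i}\langle\lambda_i,\tilde\lambda_l\rangle\tilde\lambda_l \tag{4.1}$$

holds on $X$ if step $i$ is new, and on $E$ otherwise.

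Let $a$ be a bounded measurable function on histories. In the *$a$-run*, the procedure $A$ receives the answers $z_i$ given by

$$\alpha_i=\sum_{l\le i}b_{il}\,a(\sigma_l),\qquad y_i=\tilde\lambda_i(\zeta)+\alpha_i,\qquad z_i=\sum_{l\le i}\langle\lambda_i,\tilde\lambda_l\rangle y_l. \tag{4.2}$$

Let $\tilde A(a)$ be the approximation of this run at budget $T$, minus $S\zeta$. For fixed $(\omega,\zeta)$, this is a deterministic algorithm that evaluates $a$ along a history of cost at most $T$. The next lemma says that, after $\zeta$ has been added, answers of finite precision are as good as exact ones.

**Lemma 4.2.** *For any $R,\eta,\delta>0$ there is $\rho\in(0,1]$ such that*

$$\mathbb P\big(\|S(x+\zeta)-A_T(x+\zeta)\|\le\eta\big)\le\mathbb P\big(\|Sx-\tilde A(a)\|\le2\eta\big)+\delta$$

*whenever $\|x\|\le R$ and $\sup_\sigma|a(\sigma)-\lambda_\sigma(x)|\le\rho$.*

*Proof.* Let $n=\lfloor T\rfloor$. The case $n=0$ is trivial. Otherwise, continue all runs for $n$ steps, regardless of cost.

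We use the usual conditioning of a Gaussian measure on adaptive information, which follows by induction from the case of one functional; compare [23, Chapter 6]. Given $(\omega,y_1,\dots,y_{i-1})$, the number $\alpha_i$ is known, and $y_i$ has distribution $N(\alpha_i,1)$ if step $i$ is new. Otherwise $y_i=\alpha_i=0$. Given $(\omega,y_1,\dots,y_n)$, the element $\zeta$ is distributed as

$$\sum_{i\le n}(y_i-\alpha_i)v_i+\Big(\zeta'-\sum_{i\le n}\tilde\lambda_i(\zeta')v_i\Big). \tag{4.3}$$

Here $\zeta'$ is an independent copy of $\zeta$, and $v_i=\sum_j4^{-j}\tilde\lambda_i(x^j)x^j$ has norm at most one. In particular, the law $P_a$ of $(\omega,y_1,\dots,y_n)$ satisfies

$$\frac{dP_a}{dP_0}=\exp\sum_{i\le n}\big(\alpha_iy_i-\alpha_i^2/2\big). \tag{4.4}$$

Let $a_x(\sigma)=\lambda_\sigma(x)$. We first identify the $a_x$-run. In the $0$-run, answers at new steps are conditionally normal and nondegenerate, and the other answers are forced. Thus the law of its first $n$ steps is equivalent to that of the test run. By Lemma 4.1, the identities (4.1) hold at $x$ with $P_0$-probability one. By (4.4), they also hold with $P_{a_x}$-probability one. Now (4.2) gives $z_i=\lambda_i(x+\zeta)$. So the $a_x$-run is almost surely the run on $x+\zeta$, and

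$$Sx-\tilde A(a_x)=S(x+\zeta)-A_T(x+\zeta). \tag{4.5}$$

We next bound $B_i=\sum_l|b_{il}|$ in probability, uniformly for $\|x\|\le R$. This is a finite function of $(\omega,y_1,\dots,y_{i-1})$, and $|\alpha_i|\le RB_i$ in the $a_x$-run. Suppose that $M_1,\dots,M_{i-1}$ have been chosen. On the event that $B_l\le M_l$ for all $l<i$, the density (4.4) of the first $i-1$ steps is unchanged if each $\alpha_l$ is truncated to $[-RM_l,RM_l]$. The truncated density has second moment at most $\exp(R^2\sum_{l<i}M_l^2)$ under $P_0$. By the Cauchy–Schwarz inequality,

$$P_{a_x}\big(B_l\le M_l\text{ for }l<i,\ B_i>M_i\big)\le\exp\Big(\tfrac12R^2\sum_{l<i}M_l^2\Big)\,P_0(B_i>M_i)^{1/2}.$$

Choose $M_i$ so that the right side is at most $\delta/(2n)$. Then $M=\max_iM_i$ does not depend on $x$, and $P_{a_x}(\max_iB_i>M)\le\delta/2$.

Finally, couple the laws $P_{a_x}$ and $P_a$ step by step, with the same seed. As long as the earlier $y_l$ agree, the queries agree and the two values of $\alpha_i$ differ by at most $\rho B_i$. The two values of $y_i$ can then be made equal except with conditional probability at most $\rho B_i$. Complete both runs by (4.3), with the same $\zeta'$.

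Outside an event of probability $\delta/2+n\rho M$, the two runs give the same approximation and their copies of $\zeta$ differ by at most $n\rho M$. In view of (4.5), it suffices to take $\rho$ with $n\rho M\le\min\{\delta/2,\eta/\|S\|\}$. $\square$

We now pass to finite objects. A *query tree* is a finite rooted tree whose vertices, other than the root, are labeled by queries. The labels on the path to a vertex form its history. The vertex is *affordable* if this history costs at most $T$.

Fix $\tau>0$ and write $[s]=\tau\lfloor s/\tau\rfloor$. A *strategy* starts at the root and moves successively to affordable children. At a vertex with history $\sigma$, it learns $[\lambda_\sigma(x)]$. At some moment it stops and names a point $y\in G$. For a finitely supported probability $\nu$ on $K_X$, the *value* of the tree is the supremum, over strategies, of $\nu\{x:\|Sx-y\|\le\varepsilon/5\}$.

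In a *random query tree*, the underlying tree is fixed and the labels are measurable functions of a point $w$ of a standard probability space. The following is a minimax principle relative to such a tree. For minimax principles in the randomized setting, see Mathé [18].

**Lemma 4.3.** *Let $T<\mathrm{MC}^r(\varepsilon)$, $\tau>0$ and $0<\delta<1$. For every random query tree there is a finitely supported probability $\nu$ on $K_X$ for which the value is at most $7/8$, outside an event of probability at most $\delta$.*

*Proof.* Suppose first that $S(K)$ contains an infinite set with mutual distances greater than $\varepsilon/2$. On $K_X$, a strategy can see at most $N$ sequences of rounded answers, where $N$ depends only on $\tau$ and the depth of the tree. Each point that it names is within $\varepsilon/5$ of at most one point of this set. The uniform distribution on preimages of $2N$ such points therefore gives value at most $1/2$ for every $w$.

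Otherwise, $S(K)$ has a finite $\varepsilon/2$-net $Y$. Let $V'(\nu,w)$ be defined like the value, but for strategies naming points of $Y$ and with accuracy $\varepsilon$. A point within $\varepsilon/5$ of $S(K)$ can be moved to $Y$ by at most $7\varepsilon/10$. Hence the value is at most $V'(\nu,w)$. Strategies naming points of $Y$ are described by a finite set of instruction tables that does not depend on $w$. Here an instruction to enter an unaffordable vertex is executed by stopping and naming a fixed point of $Y$.

Choose $M$ with $\frac78(1-(1-\delta)^M)>\frac34$. Consider algorithms that draw independent copies $w_1,\dots,w_M$ of $w$, select an index $i$ and a table according to a measurable probability vector $\pi(w_1,\dots,w_M)$, and execute this table in the $i$th tree. These functions $\pi$ form a convex, weakly compact set in an $L_2$ space. The probability $s(\pi,x)$ of error at most $\varepsilon$ at $x$ is affine and weakly continuous in $\pi$.

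Each of these algorithms costs at most $T<\mathrm{MC}^r(\varepsilon)$. So for each $\pi$ there is $x\in K_X$ with $s(\pi,x)<3/4$. By compactness, finitely many points $x_1,\dots,x_r$ serve for all $\pi$. The convex set of vectors $(s(\pi,x_j))_{j\le r}$ is thus disjoint from $[3/4,\infty)^r$. A separating hyperplane gives a probability $\nu$ on these points such that

$$\sum_j\nu(x_j)\,s(\pi,x_j)\le\tfrac34\quad\text{for all }\pi.$$

Selecting the best index and table for each $(w_1,\dots,w_M)$, we get $\mathbb E\max_iV'(\nu,w_i)\le3/4$. By the choice of $M$, this forces $\mathbb P(V'(\nu,w)>7/8)\le\delta$. $\square$

The next lemma joins the direct product argument for decision trees, see [21] and Drucker [6], with the two-point decomposition used for the Kolmogorov–Rogozin inequality. We need Kleitman's theorem [14], in the form given in [4, §4]:

> If $d_1,\dots,d_N$ are vectors of norm at least one in a normed space, then any set of diameter less than one contains $\sum_{i\in I}d_i$ for at most $\binom N{\lfloor N/2\rfloor}$ sets $I\subset\{1,\dots,N\}$.

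Recall also that $2^{-N}\binom N{\lfloor N/2\rfloor}\le(N+1)^{-1/2}$.

**Lemma 4.4.** *Let a query tree have value at most $7/8$ for $\nu$. Let $x_1,\dots,x_m$ be independent with law $\nu$, and fix signs $s_1,\dots,s_m$. Suppose that a deterministic algorithm descends the tree through affordable vertices, learns all $m$ numbers $[\lambda_\sigma(x_i)]$ at each of them, and finally names $y\in G$. Then*

$$\mathbb P\Big(\Big\|\sum_{i\le m}s_iSx_i-y\Big\|\le\frac{\varepsilon}{10}\Big)\le\sqrt{8/m}.$$

*Proof.* Given the record of the descent up to any moment, the $x_i$ are independent. The law $\nu_i$ of $x_i$ is $\nu$ conditioned on its own rounded answers. Let $V_i$ be the value for $\nu_i$ when strategies start from the current vertex.

Moving to the child chosen by the algorithm is one of the options of such a strategy. Hence each $V_i$ is a supermartingale. Given the past, the next values of $V_1,\dots,V_m$ are independent. So $\prod_i(1-t+tV_i)$ is also a supermartingale for $0\le t\le1$. At the end of the descent,

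$$\mathbb E\prod_{i\le m}(1-t+tV_i)\le(1-t/8)^m. \tag{4.6}$$

Given the final record, generate $x_i$ by drawing $x_i',x_i''$ independently from $\nu_i$ and choosing one of them with a fair coin. Let $N$ be the number of indices with $\|Sx_i'-Sx_i''\|>\varepsilon/5$. A strategy may stop at once and name any point. Therefore, given the record, index $i$ is counted with probability at least $1-V_i$, independently of the other indices. By (4.6), $\mathbb E(1-t)^N\le(1-t/8)^m$. Integration over $t\in[0,1]$ gives

$$\mathbb E\frac1{N+1}\le\frac8{m+1}.$$

Now fix the record, all pairs $x_i',x_i''$, and the coins of the indices that are not counted. This fixes $y$. By Kleitman's theorem, the sum lies in the ball of radius $\varepsilon/10$ about $y$ with conditional probability at most $(N+1)^{-1/2}$. Jensen's inequality completes the proof. $\square$

We can now prove the main result. It allows a different procedure for each budget, so it also covers sequences of Monte Carlo methods that do not reuse their information.

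**Theorem 4.1.** *Let $X$ have type $p\in[1,2]$; the choice $p=1$ is always possible. Let $A^1,A^2,\dots$ be arbitrary procedures, and let $\varepsilon_k>0$, $h_k>0$ and $T_k$ satisfy*

$$0\le T_k<\mathrm{MC}^r(\varepsilon_k),\qquad\sum_kh_k^{p/3}<\infty.$$

*Then for almost every $x\in X$, with probability one,*

$$\|Sx-A^k_{T_k}(x)\|>h_k\varepsilon_k\quad\text{for all sufficiently large }k. \tag{4.7}$$

*Proof.* Let $E$ be the closed span of the spaces $E_{A^k}$, and let $\zeta$ be the corresponding Gaussian element. Put

$$m_k=\lceil h_k^{-2p/3}\rceil,\qquad t_k=20h_k.$$

Then

$$\sum_km_kt_k^p<\infty,\qquad\sum_km_k^{-1/2}<\infty. \tag{4.8}$$

Fix $k$ and drop it from the notation for the moment. Take $\rho$ from Lemma 4.2 for $R=k+tm$, $\eta=h\varepsilon$ and $\delta=2^{-k}$. Let $\tau=\rho/(2tm)$, and let $D$ be the finite set of multiples of $\rho/2$ in $[-R-1,R+1]$.

For $w=(\omega,(g_j))$, the $a$-runs with $D$-valued $a$ form a random query tree. Its vertices of depth $i$, $1\le i\le\lfloor T\rfloor$, are the sequences in $D^{i-1}$. The label of such a vertex is the $i$th query when $a(\sigma_1),\dots,a(\sigma_{i-1})$ take these values. Let $\nu_k$ be the probability given by Lemma 4.3 for this tree.

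Fix signs $s_i$ and any $x_*\in X$ with $\|x_*\|\le k$. Let $x_1,\dots,x_m$ be independent with law $\nu_k$, and independent of $w$. Put $x=x_*+t\sum_is_ix_i$, so that $\|x\|\le R$. Define $a(\sigma)$ by rounding

$$\lambda_\sigma(x_*)+t\sum_{i\le m}s_i[\lambda_\sigma(x_i)]$$

down to a multiple of $\rho/2$. Then $a$ takes values in $D$, and $|a(\sigma)-\lambda_\sigma(x)|\le\rho$.

For fixed $w$, the point $y=(\tilde A(a)-Sx_*)/t$ is produced by an algorithm of the kind considered in Lemma 4.4. Since $2\eta=t\varepsilon/10$, Lemmas 4.3 and 4.4 give

$$\mathbb P\big(\|Sx-\tilde A(a)\|\le2\eta\big)\le\sqrt{8/m}+\delta.$$

Applying Lemma 4.2 for each value of $(x_1,\dots,x_m)$, we obtain

$$\mathbb P\big(\|S(x+\zeta)-A^k_{T_k}(x+\zeta)\|\le h_k\varepsilon_k\big)\le\sqrt{8/m_k}+2^{1-k}. \tag{4.9}$$

The essential point is that $\nu_k$ depends neither on $x_*$ nor on the signs.

Now take elements $x_{ki}$ with law $\nu_k$ and random signs $s_{ki}$, all independent of each other and of $w$. Put

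$$\xi_k=t_k\sum_{i\le m_k}s_{ki}x_{ki},\qquad\xi=\sum_k\xi_k.$$

The series converges almost surely, by (4.8) and the type assumption. The law $\mu$ of $\xi+\zeta$ is carried by a separable subspace, so it is a Radon probability.

Let $x_0\in X$ be arbitrary. The element $x_0+\xi-\xi_k$ is independent of $w$ and of the variables forming $\xi_k$. Conditioning on it, we may use it as $x_*$ whenever its norm is at most $k$. Hence the right side of (4.9) bounds the probability that this norm is at most $k$ and the $k$th inequality in (4.7) fails at $x_0+\xi+\zeta$. These bounds are summable by (4.8). Moreover, almost surely $\|x_0+\xi-\xi_k\|\le k$ for all large $k$.

By the Borel–Cantelli lemma, (4.7) holds at $x_0+\xi+\zeta$ almost surely. Let $Z$ be the set of $x$ at which (4.7) fails with positive probability. Fubini's theorem gives $\mu(Z-x_0)=0$. Since $x_0$ was arbitrary, $Z$ is Haar null. $\square$

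In terms of the theoretical stopping condition, this reads as follows.

**Theorem 4.2.** *Let $X$ have type $p\in[1,2]$, and let $A$ be an arbitrary procedure.*

(i) *Suppose that $\mathrm{MC}^r(\varepsilon)<\infty$ for all $\varepsilon>0$, and let $\beta>3/p$. Then for almost every $x$, with probability one,*

$$\mathbb C(A,x)(\varepsilon)\ge\mathrm{MC}^r\big(\varepsilon\log^\beta(1/\varepsilon)\big)-1\quad\text{for all sufficiently small }\varepsilon.$$

(ii) *Suppose that $\mathrm{MC}^r(\varepsilon)<\infty$ for all $\varepsilon>0$, and let $h$ be a positive function with $h(\varepsilon)\to0$ as $\varepsilon\to0^+$. There is a sequence $\varepsilon_k\to0$ such that for almost every $x$, with probability one, for every $C>0$,*

$$\mathbb C(A,x)\big(C\,h(\varepsilon_k)\,\varepsilon_k\big)\ge\mathrm{MC}^r(\varepsilon_k)-1\quad\text{for all sufficiently large }k.$$

(iii) *Suppose that $\mathrm{MC}^r(\varepsilon_0)=\infty$ for some $\varepsilon_0>0$, and let $H:(0,\infty)\to[0,\infty)$ be nonincreasing. Then for almost every $x$, with probability one, $\mathbb C(A,x)(\varepsilon)\ge H(\varepsilon)$ for all sufficiently small $\varepsilon$.*

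*In each case, for almost every $f\in F$ there is an admissible noise rule $u$ such that the conclusion holds at $x=(f,u)$.*

*Proof.* We apply Theorem 4.1 with $A^k=A$, omitting finitely many $k$ if necessary. By (2.3), it gives $\mathbb C(A,x)(\varepsilon)>T_k$ for all large $k$ and all $\varepsilon\le h_k\varepsilon_k$.

(i) Take $3/p<\beta'<\beta$, $\varepsilon_k=2^{-k}$, $h_k=k^{-\beta'}$ and $T_k=\mathrm{MC}^r(\varepsilon_k)-1$. For small $\varepsilon$, choose $k$ with $h_{k+1}\varepsilon_{k+1}<\varepsilon\le h_k\varepsilon_k$. Then $k\le\log_2(1/\varepsilon)$, and

$$\varepsilon_k<2(k+1)^{\beta'}\varepsilon\le\varepsilon\log^\beta(1/\varepsilon).$$

The assertion follows because $\mathrm{MC}^r$ is nonincreasing.

(ii) Choose $\varepsilon_k\to0$ with $h(\varepsilon_k)\le4^{-k}$. Take $h_k=2^{-k}$ and $T_k=\mathrm{MC}^r(\varepsilon_k)-1$.

(iii) Take $\varepsilon_k=\varepsilon_0$, $h_k=2^{-k}$ and $T_k=H(2^{-k-1}\varepsilon_0)$. Use the $k$th inequality for $2^{-k-1}\varepsilon_0<\varepsilon\le2^{-k}\varepsilon_0$.

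For the last assertion, let $Z$ and $\mu$ be as in the preceding proof. Restrict $\mu$ to a compact set of positive measure and diameter at most one, then normalize and translate. We may thus assume that $\mu$ is carried by a compact set $W\subset K_X$. Let $Z_F$ be the set of $f$ such that $(f,u)\in Z$ for all $u$ in the second projection of $W$. Its trace on every closed separable subspace is coanalytic, so $Z_F$ is measurable for every Radon probability. If $\mu_F$ is the first marginal of $\mu$, then for every $f_0\in F$,

$$\mu_F(Z_F-f_0)\le\mu\big(Z-(f_0,0)\big)=0.\qquad\square$$

Part (ii) is the counterpart of the theorems of Trojan and of [12] for randomized procedures, with a Haar null set in place of a set with empty interior. Part (i) replaces the sequence of accuracies by all small accuracies. The logarithm is a necessary price for this.

**Theorem 4.3.** *Let $1\le p\le2$. There are a problem with exact information, $F=\ell_p$, $G=\mathbb R$ and finite $\mathrm{MC}^r$, and a procedure $A$, with the following property. For every $f\in F$ and every $\beta<1+1/p$, with probability one,*

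$$\liminf_{\varepsilon\to0^+}\frac{\mathbb C(A,f)(\varepsilon)}{\mathrm{MC}^r\big(\varepsilon\log^\beta(1/\varepsilon)\big)}=0.$$

*Proof.* For $k\ge2$, put $N_k=k!$, $a_k=N_k^{-3}$ and $\tau_k=1/(4N_k^2)$. Arrange the coordinates of $f$ in blocks $(f_{k,i})_{0\le i<N_k}$, and let $S(f)=\sum_ka_kf_{k,0}$. The class $\Lambda$ consists of

$$L_{k,i}(f)=f_{k,i}\quad(1\le i<N_k),\qquad L_{k,0}(f)=\frac1{N_k}\Big(\tau_kf_{k,0}+\sum_{i\ge1}f_{k,i}\Big).$$

The $N_k$ functionals of block $k$ determine $f_{k,0}$, so $\mathrm{MC}^r$ is finite. We claim that

$$\mathrm{MC}^r(\varepsilon)\ge N_k\quad\text{for }\varepsilon<a_k/2. \tag{4.10}$$

Let $f$ be supported in block $k$, with $f_{k,0}=\pm1/2$ and the other coordinates independent and uniform on $[-1/(2N_k),1/(2N_k)]$. Then $f\in K$. For any $N_k-1$ functionals of the block, the joint laws under the two signs differ by at most $\tau_kN_k$ in total variation.

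An algorithm with fewer than $N_k$ evaluations omits some functional of the block. For a fixed seed, the event that $i$ is the least omitted index and the output is positive depends only on the other $N_k-1$ values. So the probabilities of a positive output under the two signs differ by at most $\tau_kN_k^2=1/4$. Accuracy $\varepsilon<a_k/2$ with probability $3/4$ would require a difference of at least $1/2$. This proves (4.10).

The procedure $A$ evaluates the blocks in order. When $k$ is the first incomplete block, its approximation is $\sum_{j<k}a_jf_{j,0}+a_k\theta_k$. Here the guesses $\theta_k$ are independent and uniform on $[-k^{-1/p},k^{-1/p}]$.

If $|f_{k,0}|\le k^{-1/p}$, then $|\theta_k-f_{k,0}|\le k^{-1-1/p}$ with probability at least $1/(2k)$. The sum of $1/k$ over the remaining $k$ is at most $\|f\|^p$. By the second Borel–Cantelli lemma, almost surely infinitely many guesses are this accurate.

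For such a $k$, if it is large, all errors from the end of block $k-1$ onward are at most

$$a_kk^{-1-1/p}+(1+\|f\|)\sum_{j>k}a_j\le2a_kk^{-1-1/p}=:\varepsilon.$$

Thus $\mathbb C(A,f)(\varepsilon)\le\sum_{j<k}N_j\le2N_k/k$. On the other hand, $\log(1/\varepsilon)=O(k\log k)$, so $\varepsilon\log^\beta(1/\varepsilon)<a_k/2$ for large $k$. By (4.10), the ratio in the theorem is at most $2/k$. $\square$

For $p=2$, both $3/p$ and $1+1/p$ equal $3/2$. So the threshold in Theorem 4.2(i) is sharp for exact information on Hilbert spaces. For $p<2$ we do not know the exact threshold.

We now summarize the results. Suppose, for instance, that $\mathrm{MC}^r(\varepsilon)=\varepsilon^{-\gamma+o(1)}$ with $\gamma>0$. Then every procedure, even when stopped by the theoretical condition, almost surely costs at least $\varepsilon^{-\gamma+o(1)}$ at almost every $x$. The procedure $A^*$ attains this exponent at every $x\in K_X$ with an a priori criterion. For exact information, the deterministic procedure $A^\circ$ attains it at almost every $f\in K$. Hence an a priori criterion loses little on typical elements, provided that it is set according to the randomized cost.

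Theorem 3.2 uses an exact evaluation. The following example shows that the same effect can occur when all values are noisy and the error is maximized over the noise, as in [12].

**Example.** Let $r,s\ge1$, and let $F=C^r([0,1]^s)$, normed by the largest uniform norm of the derivatives of order at most $r$. Let $S(f)=\int f$, let $\Lambda$ consist of function values, and let $c(\Delta)=\max\{1,\log_2(1/\Delta)\}$. Put $\gamma=2s/(2r+s)$.

By Bakhvalov's deterministic bound [2], the cost of the diameter termination criterion is at least of order $\varepsilon^{-s/r}$ for any choice of points and precisions. His randomized argument uses at least $2n$ disjoint bumps with random signs and integrals of order $n^{-1-r/s}$. After $n$ exact evaluations, at least $n$ signs are unknown, so the error is at least of order $n^{-1/\gamma}$ with probability at least $1/2$. Hence $\mathrm{MC}^r(\varepsilon)$ is at least of order $\varepsilon^{-\gamma}$, even for exact information. Theorem 4.2(i), applied to exact information, now shows the following for every procedure and every $\beta>3$. For almost every $f$, even when the noise vanishes, the cost is almost surely at least of order

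$$\varepsilon^{-\gamma}\log^{-\beta\gamma}(1/\varepsilon).$$

We describe a deterministic procedure that comes close to this. At stage $k$, divide $[0,1]^s$ into $n=2^{ks}$ equal cubes. Let $Pf$ be a piecewise polynomial interpolant of degree $r-1$, obtained by scaling a fixed set of nodes to each cube. For $f\in K$, the function $f-Pf$ is $O(2^{-kr})$ and has Lipschitz constant $O(1)$ on each cube. The result of the stage is

$$\int Pf+\frac1n\sum_{i=1}^n(f-Pf)(\tau_i),$$

computed from values with precision $\Delta_k=2^{-kr}n^{-1/2}=n^{-1/\gamma}$.

The points $\tau_i$ lie on the grid of mesh $2^{-k(r+s)}$ in $[0,1)^s$. Their coordinates are successive unused binary digits of the fractional part of $f(0)$. The first $k$ stages need $b_k=O(n\log n)$ digits. At stage $k$, these are read from one evaluation of $f(0)$ with precision $2^{-b_k-k}$. The first $k$ stages therefore cost $O(n\log n)$.

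Replace $f$ by $f+t$, with a constant $t$ uniformly distributed on a unit interval. The digits become independent fair bits, while $f-Pf$ does not change. The set of $t$ for which some admissible noise alters the first $b_k$ digits has measure at most $2^{1-k}$. With correct digits, Hoeffding's inequality bounds the sampling error by $O(\Delta_k\sqrt{\log k})$, outside a set of $t$ of measure $k^{-2}$. The grid and the noise in the other values add $O(\Delta_k)$. By the Borel–Cantelli lemma, the exceptional functions meet each line $\{f+t\}$ in a null set. Thus, for almost every $f\in K$,

$$\sup_{|u|\le1}\mathbb C\big(A,(f,u)\big)(\varepsilon)=O\big(\varepsilon^{-\gamma}\log^2(1/\varepsilon)\big).$$

Since $\gamma<s/r$, the minimal cost of the diameter criterion exceeds this by a power of $1/\varepsilon$ at almost every integrand. $\square$

*Remark.* The exceptional set in Theorem 4.2 may be residual. This rests on the known fact that very small sets can be recovered from one random linear measurement; compare [3].

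Let $F=\ell_2$, let information be exact, and let $\Lambda$ be the unit ball of the dual space. Take a dense sequence $(f^j)$ in $F$. The set $W$ of those $f$ for which $\|f-f^j\|<4^{-j}$ infinitely often is a dense $G_\delta$. Evaluate, after normalization, the single functional $L(f)=\sum_i2^{-i}g_if_i$, with independent standard normal $g_i$. Let

$$J=\{j:\ |L(f)-L(f^j)|\le3^{-j}\}.$$

For $f\in W$, the set $J$ is almost surely infinite. If $\sum_i4^{-i}(f_i-f_i^j)^2>4^{-j}$, then $j\in J$ with probability at most $(2/3)^j$. So almost surely $f$ is the coordinatewise limit of $f^j$ along $J$.

Hence, for any $S$ and every $f$ in the residual set $W$, one evaluation almost surely yields $S(f)$ exactly. $\square$
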